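\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\err}{\operatorname{err}}
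\newcommand{\A}{\vec A}
\newcommand{\hA}{\widehat{\vec A}}
\newcommand{\tA}{\widetilde{\vec A}}
\newcommand{\hb}{\widehat{\vec b}}
\newcommand{\hV}{\widehat{\vec V}}
\newcommand{\xs}{\vec x_\star}
\newcommand{\Del}{\bm\Delta}
\newcommand{\Proj}{\bm\Pi}
\newcommand{\MM}{\mathcal M}

\title{The price of limited memory for Krylov solvers\\ in inexact arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study solvers for a positive definite system $\A\vec x=\vec b$ that store $m$ vectors, build them from $\vec b$ by linear combinations and products with $\A$, and choose their coefficients by an arbitrary rule.
The vector kernels have relative accuracy $\eps$, and a guarantee must hold for all errors of that size.
Consider matrices of order $n\ge8$ and condition number at most $\kappa$, where $n^4\le\kappa\le1/\eps$.
We prove that, to reduce the energy norm of the error by a factor of four, every such solver needs in the worst case at least $ne^{\Lambda/30}/24-1$ products, where
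\[
 \Lambda=\min\Bigl\{\log\kappa,\ \sqrt{n\log\kappa/(m\log(1/\eps))}\Bigr\}.
\]
This can be exponential in $\sqrt n$.
In the same range, Lanczos without reorthogonalization, run with $O(m)$ times as many digits and hence in comparable storage, matches the worst-case count of the best such solver up to a constant factor.
If every eigenvalue has multiplicity greater than $m$, a sharper comparison holds for each individual system.
The proofs combine Chen's backward model of Lanczos with a construction in the opposite direction that applies to every solver in the class.
\end{abstract}

\section{Introduction}

Let $\A\in\R^{n\times n}$ be symmetric positive definite with condition number at most $\kappa$, let $\vec b\ne\vec0$, and put $\xs=\A^{-1}\vec b$.
In exact arithmetic, $k$ steps of the Lanczos method, or equivalently of conjugate gradients, minimize
\[
 \err(\vec x):=\frac{\norm{\xs-\vec x}_{\A}}{\norm{\xs}_{\A}}
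 \qquad\text{over}\qquad
 \vec x\in\operatorname{span}\{\vec b,\A\vec b,\ldots,\A^{k-1}\vec b\}.
\]
The method stores a fixed number of vectors and finds $\xs$ within $n$ steps.
Storing more vectors cannot improve on it.

Rounding errors change this.
Building on the work of Paige \cite{Pai76,Pai80}, Greenbaum \cite{Gre89} showed that a computed Lanczos run is an exact run on a larger matrix, with eigenvalues in tiny intervals around those of $\A$.
Chen \cite{Che26} recently gave a short construction of such a matrix, as a roundoff-size perturbation of $k+1$ copies of $\A$.
The error is then bounded in terms of polynomials that are small on whole intervals, and experiments indicate that these polynomials predict the observed convergence well \cite{GS92}.
Their degree can be far larger than $n$.
Musco, Musco, and Sidford \cite{MMS18} found spectra of polylogarithmic size for which it is at least of order $\kappa^{1/5}$.

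The delay disappears if the whole basis is stored and orthogonalized: GMRES then reaches a backward stable solution within $n$ steps \cite{PRS06}.
Between these extremes lie restarting, truncation, deflation, selective orthogonalization, and many other ways to spend a limited amount of memory.
One can also spend it on extra digits.
This raises a basic question.
Is the delay a defect of the Lanczos recurrence, which a better short recurrence might avoid, or must every method with little memory suffer it?

The results that we know of do not decide this.
The analyses above concern particular algorithms.
So do the refinements of Chen's model by Knyazev \cite{Kny26} and Sinha \cite{Sin26}; the latter also discusses how the precision needed by conjugate gradients depends on the iteration budget.
Related open problems are collected in \cite[\S2.6]{Ams26}.
Lower bounds on the number of exact matrix--vector products \cite{Nem92,BHSW20,DEM26} apply to all algorithms, but they cannot exceed $n$, because $n$ products reveal the matrix.
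Tradeoffs between memory and queries are known for nonsmooth convex optimization and for feasibility problems \cite{MSSV22,Bla24}, in more general models of computation than ours, but their hard instances are not linear systems.

\subsection{Aim and organization}

We answer the question in the kernel model of \cite{Che26}.
A method may hold $m$ vectors, and it obtains new ones only by linear combinations and by products with $\A$.
Each kernel has relative accuracy $\eps$.
The method may use any information and any amount of scalar computation to choose its coefficients.
Set
\begin{equation}
 S:=m\log(1/\eps),
 \qquad
 \Lambda:=\min\Bigl\{\log\kappa,\ \sqrt{n\log\kappa/S}\Bigr\}.
 \label{eq:S}
\end{equation}
The stored vectors occupy about $nS$ bits, so we call $S$ the \emph{storage}.
Our main results are as follows.
\begin{enumerate}[label=(\roman*)]
\item \emph{A tradeoff.}
Let $n\ge8$ and $n^4\le\kappa\le1/\eps$.
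In the worst case, every method needs at least $ne^{\Lambda/30}/24-1$ products to reach $\err\le1/4$ (Theorem~\ref{thm:lower}).
Lanczos, for which $m=6$, needs at most $2ne^{7\Lambda}$ once $\eps$ is below a fixed power of $1/\kappa$ (Theorem~\ref{thm:upper}).
\item \emph{Worst-case optimality.}
In the same range, if any method with $m$ vectors and accuracy $\eps$ is guaranteed to reach $\err\le1/4$ in $K$ products, then Lanczos with accuracy $\eps^{Cm}$ is guaranteed to do so in $C(K+1)$ products (Theorem~\ref{thm:optimal}).
Here $C$ is an absolute constant.
\item \emph{Optimality on individual systems.}
Suppose that every eigenvalue of $\A$ has multiplicity greater than $m$.
There are errors of size $\eps$ under which no method, after $k$ products, does appreciably better than $k+1$ steps of Lanczos run with twice the digits plus $O(\log(2kn\kappa))$ (Theorem~\ref{thm:instance}).
\end{enumerate}
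In particular, in the range of (i), a guarantee of $O(n)$ products requires of order $n^2\log\kappa$ bits, which is what a full basis occupies.
If $\kappa=e^{\sqrt n}$, a method with $O(1)$ vectors and $O(\log\kappa)$ digits needs $e^{\Omega(\sqrt n)}$ products.

The lower bounds use errors of our choosing.
They occur only in the products, and they have mean zero.
For methods that compute their coefficients from inner products, the lower bound in (i) also holds in the standard componentwise model of floating point arithmetic (Proposition~\ref{prop:standard}).
We make no claim about the particular errors produced by rounding to nearest.

Section~\ref{sec:setup} defines the model.
Section~\ref{sec:transfer} relates an arbitrary method to exact computations on perturbed copies of $\A$.
Section~\ref{sec:instance} compares these with the backward model of Lanczos and proves (iii).
Section~\ref{sec:poly} estimates polynomials on tiny intervals, and Section~\ref{sec:tradeoff} deduces (i) and (ii).
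Section~\ref{sec:scope} lists what is not covered.

\subsection{Notation}

Norms without a subscript are Euclidean or spectral, and $\norm{\vec x}_{\A}^2=\vec x^\T\A\vec x$.
Logarithms are natural.
The letters $c$ and $C$ stand for positive absolute constants that may differ between occurrences.
We write $x\lesssim y$ for $x\le(2k\kappa)^Cy$.
The orthogonal projector onto the eigenspace of $\A$ for $\lambda$ is $\Proj_\lambda$.
For a number of copies $r\ge1$ that will be clear from context,
\[
 \hA:=\vec I_r\otimes\A,
 \qquad
 \hb:=\col(\vec b,\vec0,\ldots,\vec0)\in\R^{rn},
\]
where $\col$ stacks blocks vertically.
For $0<\rho<1$ and a compact set $E\subset(0,\infty)$, let
\[
 \Sigma_\rho:=\bigcup_{\lambda\in\spec(\A)}[(1-\rho)\lambda,(1+\rho)\lambda],
 \qquad
 \MM_k(E):=\min_{\substack{\deg q\le k\\ q(0)=1}}\ \max_{t\in E}\abs{q(t)}.
\]

\section{Setup}
\label{sec:setup}

\subsection{Arithmetic and methods}

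We adopt the error bounds of \cite[Assumptions 2.1 and 2.2]{Che26}.

\begin{assumption}[Kernels of accuracy $\eps$]
\label{ass:kernels}
The errors in $\fl(\vec x^\T\vec y)$, $\fl(\vec x\pm\alpha\vec y)$, and $\fl(\A\vec v)$ have norm at most
\[
 \eps\norm{\vec x}\norm{\vec y},
 \qquad
 \eps(\norm{\vec x}+\abs\alpha\norm{\vec y}),
 \qquad
 \eps\norm{\A}\norm{\vec v},
\]
respectively.
Normalizing $\vec y\ne\vec0$ yields $\beta>0$ and $\vec v$ with $\norm{\beta\vec v-\vec y}\le\eps\norm{\vec y}$ and $\abs{\norm{\vec v}^2-1}\le\eps$.
Copying is exact, and so is arithmetic on scalars.
\end{assumption}

Errors within these bounds are \emph{admissible}.
A method is \emph{guaranteed} to do something if it does so for all admissible errors and all systems of the order and condition number under discussion.

\begin{definition}[Method with $m$ registers]
\label{def:method}
An \emph{$m$-register method} holds $m\ge2$ vectors in $\R^n$.
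The first register contains $\vec b$ and is never overwritten.
The others start at zero.
Each step overwrites one register, either with a computed linear combination of the registers or with a computed product of $\A$ and a register.
The output is one of the registers.
The choice of steps, coefficients, and stopping time may depend on $\A$, on $\vec b$, on the entire history of the run, and on private randomness.
Only the products are counted.
\end{definition}

The class contains conjugate gradients, MINRES, Chebyshev iteration, restarted and truncated GMRES, and $s$-step methods.
It also contains deflation and reorthogonalization against vectors found during the run, as long as they fit in the registers.
A method may read the entries of its vectors but may not write them directly.

\subsection{The Lanczos solver}

Algorithm~\ref{alg:lanczos} is the recurrence analyzed in \cite{Che26}, together with the usual update of the solution through an $\vec L\vec D\vec L^\T$ factorization of the tridiagonal matrix.
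It makes one product per step.
It uses six registers, for $\vec b$, $\vec v_{j-1}$, $\vec v_j$, $\vec w$, $\vec s_j$, and $\vec x$.

\begin{algorithm}[htb]
\caption{Lanczos solver without reorthogonalization}
\label{alg:lanczos}
\small
\begin{algorithmic}[1]
\State $(\gamma,\vec v_1)\gets\textsc{normalize}(\vec b)$;\quad $\vec v_0,\vec s_0,\vec x\gets\vec0$;\quad $\beta_0\gets0$;\quad $d_0\gets1$
\For{$j=1,\ldots,k$}
 \State $\vec w\gets\fl(\fl(\A\vec v_j)-\beta_{j-1}\vec v_{j-1})$
 \State $\alpha_j\gets\fl(\vec v_j^\T\vec w)$;\quad $\vec w\gets\fl(\vec w-\alpha_j\vec v_j)$
 \State $\ell_j\gets\beta_{j-1}/d_{j-1}$;\quad $d_j\gets\alpha_j-\ell_j\beta_{j-1}$
 \State $\theta_j\gets\gamma/d_1$ if $j=1$, and $\theta_j\gets-\beta_{j-1}\theta_{j-1}/d_j$ otherwise
 \State $\vec s_j\gets\fl(\vec v_j-\ell_j\vec s_{j-1})$;\quad $\vec x\gets\fl(\vec x+\theta_j\vec s_j)$
 \State \textbf{if} $\vec w=\vec0$ \textbf{then} set $\beta_j\gets0$ and \textbf{return} $\vec x$
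 \State $(\beta_j,\vec v_{j+1})\gets\textsc{normalize}(\vec w)$
\EndFor
\State \textbf{return} $\vec x$
\end{algorithmic}
\end{algorithm}

\section{From any method to perturbed copies of the matrix}
\label{sec:transfer}

\subsection{Approach sketch}

Chen's theorem starts from arbitrary errors in one algorithm, and finds one matrix near $\hA$ that explains the run.
We reverse the quantifiers.
For an arbitrary method we choose the errors so that, if the method succeeds, its coefficients also succeed in exact arithmetic on \emph{every} matrix sufficiently near $\hA$.

An error is hard to cancel if it points in a direction that the method has not stored.
An eigenspace of dimension $m+1$ always contains such a direction, however long the run has lasted.
For a method with $m$ registers, $m+1$ copies of an eigenvalue therefore behave like an unlimited supply of copies.

\subsection{Orthogonal errors}

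Fix $m$, and call an eigenvalue of $\A$ \emph{degenerate} if its multiplicity exceeds $m$.

\begin{definition}[Orthogonal errors]
Let $0<\eps<1$.
A run has \emph{orthogonal errors} if all operations other than products are exact and
\[
 \fl(\A\vec v)=\A\vec v+\sum_{\lambda\text{ degenerate}}\vec f_\lambda .
\]
Here $\vec f_\lambda$ lies in the eigenspace for $\lambda$, is orthogonal to the current contents of all $m$ registers, and has length
\[
 \norm{\vec f_\lambda}=\frac{\eps\norm{\A}\norm{\vec v}}{\sqrt n}
 \quad\text{(\emph{normwise} errors)}
 \qquad\text{or}\qquad
 \norm{\vec f_\lambda}=\eps^2\lambda\norm{\Proj_\lambda\vec v}
 \quad\text{(\emph{relative} errors)}.
\]
Subject to these constraints, each $\vec f_\lambda$ is drawn uniformly and independently.
We put $\vec f_\lambda=\vec0$ for the other eigenvalues.
\end{definition}

Both kinds of error are admissible and have mean zero given the past.
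Except in Proposition~\ref{prop:standard}, our statements hold for every outcome of the draws.

Attach a polynomial $p_i$ to each register $\vec x_i$.
Initially $p_1=1$ and the others vanish.
A linear combination acts on the polynomials with the same coefficients, and a product with $\vec x_i$ produces $tp_i(t)$.
The polynomial attached to the output is the \emph{polynomial of the run}.
Its degree is at most the number of products.

\begin{lemma}[Transfer]
\label{lem:transfer}
Consider a run with orthogonal errors, at most $k$ products, output $\vec x$, and polynomial $p$.
Let $\tA=\hA+\Del$ and $\tau\ge0$, and suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item the errors are normwise, all eigenvalues are degenerate, and $\norm{\Del}\le\tau\eps\norm{\A}/\sqrt n$;
\item the errors are relative, $r=1$, and $\Del=\sum_{\lambda\text{ degenerate}}\delta_\lambda\Proj_\lambda$ with $\abs{\delta_\lambda}\le\tau\eps^2\lambda$.
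\end{enumerate}
Then
\begin{equation}
 \norm{\hA^{-1}\hb-p(\tA)\hb}_{\hA}\le(1+\tau^2)^{k/2}\,\norm{\xs-\vec x}_{\A}.
 \label{eq:transfer}
\end{equation}
\end{lemma}

\begin{proof}
We maintain a matrix $\vec W\in\R^{rn\times n}$ such that, after $j$ products,
\begin{equation}
 \vec W\A=\hA\vec W,
 \qquad
 \vec W\vec x_i=p_i(\tA)\hb\quad(1\le i\le m),
 \qquad
 \norm{\vec W}^2\le(1+\tau^2)^j.
 \label{eq:invariant}
\end{equation}
Initially $\vec W=\col(\vec I,\vec0,\ldots,\vec0)$ works, and a linear combination requires no change.

Consider a product with the register $\vec v$.
The span of all the vectors $\Proj_\lambda\vec x_i$ is invariant under $\A$, contains the registers, and is orthogonal to every $\vec f_\lambda$.
Multiplying $\vec W$ on the right by the orthogonal projector onto this span preserves \eqref{eq:invariant}.
We may therefore assume that $\vec W\vec f_\lambda=\vec0$ for all $\lambda$.

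Let $\vec d_\lambda:=(\vec I_r\otimes\Proj_\lambda)\Del\vec W\vec v$.
In case (a), $\norm{\vec d_\lambda}\le\norm{\Del}\norm{\vec W}\norm{\vec v}$.
In case (b), $\vec d_\lambda=\delta_\lambda\vec W\Proj_\lambda\vec v$ for degenerate $\lambda$, and $\vec d_\lambda=\vec0$ otherwise.
In both cases
\begin{equation}
 \norm{\vec d_\lambda}\le\tau\norm{\vec W}\norm{\vec f_\lambda}
 \qquad\text{for every }\lambda.
 \label{eq:d}
\end{equation}
Define
\[
 \vec W':=\vec W+\sum_{\vec f_\lambda\ne\vec0}\frac{\vec d_\lambda\vec f_\lambda^\T}{\norm{\vec f_\lambda}^2}.
\]
Since $\hA\vec d_\lambda=\lambda\vec d_\lambda$ and $\A\vec f_\lambda=\lambda\vec f_\lambda$, we have $\vec W'\A=\hA\vec W'$.
The added terms vanish on the old registers.
On the new one,
\[
 \vec W'\fl(\A\vec v)=\hA\vec W\vec v+\sum_\lambda\vec d_\lambda=\tA\vec W\vec v,
\]
as required.

Both $\vec W$ and $\vec W'$ are block diagonal with respect to the eigenspaces of $\A$ and $\hA$.
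As $\vec W\vec f_\lambda=\vec0$, each block that changes satisfies
\[
 \vec W'_\lambda(\vec W'_\lambda)^\T=\vec W_\lambda\vec W_\lambda^\T+\vec d_\lambda\vec d_\lambda^\T/\norm{\vec f_\lambda}^2 .
\]
By \eqref{eq:d}, $\norm{\vec W'}^2\le(1+\tau^2)\norm{\vec W}^2$.
This completes the induction.

At the end of the run, $\vec W\vec b=\hb$ and $\vec W\vec x=p(\tA)\hb$.
Hence
\[
 \hA^{1/2}\bigl(\hA^{-1}\hb-p(\tA)\hb\bigr)=\vec W\A^{1/2}(\xs-\vec x),
\]
and \eqref{eq:transfer} follows.
\end{proof}

\begin{remark}
Neither the errors nor $p$ depend on $\Del$, so $\Del$ can be chosen after the run.
Knyazev \cite{Kny26} uses maps that intertwine $\hA$ with $\A$ to recover the computed Lanczos vectors from a backward model.
The map $\vec W$ goes the other way, and it has to be correct only on the vectors currently stored.
\end{remark}

\subsection{Greenbaum's bound from below}

\begin{corollary}
\label{cor:minimax}
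Let $\eps\le1/20$ and $1\le k\le1/\eps$, and put
\begin{equation}
 E:=\spec(\A)\cup\bigcup_{\lambda\text{ degenerate}}[(1-\eps^3)\lambda,\lambda].
 \label{eq:E}
\end{equation}
There are numbers $b_\lambda\ge0$, not all zero, with the following property.
If $\norm{\Proj_\lambda\vec b}=b_\lambda$ for all $\lambda$, then every run of an $m$-register method with relative orthogonal errors and fewer than $k$ products has
\[
 \MM_k(E)\le1.1\,\err(\vec x)+\eps^3 .
\]
\end{corollary}

\begin{proof}
The integral $\int q^2\,d\mu$ is convex in $q$ and linear in the probability measure $\mu$ on $E$.
By the minimax theorem \cite{Sio58}, some $\mu$ satisfies $\int q^2\,d\mu\ge\MM_k(E)^2$ for all $q$ with $\deg q\le k$ and $q(0)=1$.
This is the familiar sharpness of the minimax bound \cite{Gre79}.

Let $I_\lambda$ be the interval in \eqref{eq:E} if $\lambda$ is degenerate, and $\{\lambda\}$ otherwise.
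Partition $E$ into Borel sets $E_\lambda\subseteq I_\lambda$ and set $b_\lambda^2=\lambda\mu(E_\lambda)$.
Then $\norm{\xs}_{\A}=1$.

Given a run with polynomial $p$, let $q(t)=1-tp(t)$, and let $t_\lambda=\sigma_\lambda\lambda$ maximize $\abs q$ on $I_\lambda$.
Since $q(t_\lambda)=\sigma_\lambda(1-\lambda p(t_\lambda))+1-\sigma_\lambda$,
\[
 \MM_k(E)\le\Bigl(\sum_\lambda\mu(E_\lambda)\bigl(1-\lambda p(t_\lambda)\bigr)^2\Bigr)^{1/2}+\eps^3 .
\]
The square root is the left side of \eqref{eq:transfer} for $\delta_\lambda=t_\lambda-\lambda$.
Apply Lemma~\ref{lem:transfer}(b) with $\tau=\eps$, and note that $(1+\eps^2)^{k/2}\le e^{\eps/2}\le1.1$.
\end{proof}

\section{Comparison with Lanczos}
\label{sec:instance}

\subsection{The error of the Lanczos solver}

We use three facts from \cite[Theorem 3.2, Corollary 3.3, and Theorem 5.7]{Che26}.
Suppose that $\eps\le1/(100k)$ and that $k$ steps have been completed.
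Let $\vec V=[\vec v_1,\ldots,\vec v_k]$, let $\vec T$ be the symmetric tridiagonal matrix formed from the $\alpha_j$ and $\beta_j$, and let $\vec R$ be the strictly upper triangular part of $\vec V^\T\vec V$.
If $\beta_k=0$, put $\vec v_{k+1}=\vec0$.
\begin{enumerate}[label=(C\arabic*)]
\item $\A\vec V=\vec V\vec T+\beta_k\vec v_{k+1}\vec e_k^\T+\vec F$, where $\norm{\vec F}\lesssim\eps\norm{\A}$.
\item The matrix $\vec M:=\vec T\vec R-\vec R\vec T-\beta_k\vec V^\T\vec v_{k+1}\vec e_k^\T$ has $\norm{\vec M}\lesssim\eps\norm{\A}$.
\item For $r=k+1$, there are a symmetric $\tA=\hA+\Del$ with $\norm{\Del}\lesssim\eps\norm{\A}$ and a matrix $[\hV,\widehat{\vec v}]$ with orthonormal columns such that $\tA\hV=\hV\vec T+\beta_k\widehat{\vec v}\vec e_k^\T$ and $\hV\vec e_1=\col(\vec v_1/\norm{\vec v_1},\vec0,\ldots,\vec0)$.
\end{enumerate}
The next proposition turns them into a bound for the solver.
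The cancellation in Step~3 is a form of the observation of Strako\v s and Tich\'y \cite{ST02} that local orthogonality suffices to control the energy norm of the error.

\begin{proposition}
\label{prop:lanczos}
There is an absolute constant $C_0$ such that the following holds for $k\ge1$, $0<\xi\le1/2$, and $\eps\le\xi^2(2k\kappa)^{-C_0}$.
Under any admissible errors, Algorithm~\ref{alg:lanczos} meets no zero pivot.
Moreover, there are $r\ge1$ and a symmetric $\tA=\hA+\Del$ with $\norm{\Del}\le\xi^2\lambda_{\min}(\A)$ for which the output satisfies
\begin{equation}
 \norm{\xs-\vec x}_{\A}\le\min_{\deg p<k}\norm{\tA^{-1}\hb-p(\tA)\hb}_{\tA}+\xi\norm{\xs}_{\A}.
 \label{eq:lanczos}
\end{equation}
In particular,
\begin{equation}
 \err(\vec x)\le2\MM_k(\Sigma_{\xi^2})+\xi .
 \label{eq:lanczos-minimax}
\end{equation}
\end{proposition}

\begin{proof}
Scale so that $\norm{\A}=\norm{\vec b}=1$.
Then $\norm{\xs}_{\A}\ge1$, and $\abs{\gamma-1}$ and $\norm{\vec v_1-\vec b}$ are $O(\eps)$.
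Assume first that all $k$ steps are completed.

\emph{Step 1: the model.}
A plane rotation within $O(\eps)$ of the identity takes $\hV\vec e_1$ to $\hb$.
After applying it in (C3), we may assume that $\hV\vec e_1=\hb$.
For large $C_0$ we have $\norm{\Del}\le\xi^2/\kappa$, so the spectra of $\tA$ and $\vec T=\hV^\T\tA\hV$ lie in $[1/(2\kappa),2]$.

Put $\vec y=\vec T^{-1}\vec e_1$.
The columns of $\hV$ span the $k$th Krylov space of $(\tA,\hb)$, and $\hV\vec y$ is the Galerkin approximation from that space.
Hence the minimum in \eqref{eq:lanczos} is $\sqrt{\Gamma}$, where
\[
 \Gamma:=\hb^\T\tA^{-1}\hb-y_1,
 \qquad
 \abs{\Gamma-(\vec b^\T\A^{-1}\vec b-y_1)}\lesssim\eps .
\]

\emph{Step 2: the update.}
We have $\vec T=\vec L\vec D\vec L^\T$, where $\vec D$ is diagonal with entries $d_j$ and $\vec L$ is unit lower bidiagonal with subdiagonal entries $\ell_j$.
The pivots lie in $[1/(2\kappa),2]$.
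Therefore $\abs{\ell_j}\le4\kappa$, and $\vec T^{-1}\succeq\frac12\vec L^{-\T}\vec L^{-1}$ gives $\norm{\vec L^{-1}}\le2\sqrt\kappa$.

The matrix $\vec Z=[\vec s_1,\ldots,\vec s_k]$ satisfies $\vec Z\vec L^\T=\vec V+\vec G$, with
\[
 \norm{\vec G}_{\mathsf F}\le\eps(\norm{\vec V}_{\mathsf F}+4\kappa\norm{\vec Z}_{\mathsf F}),
 \qquad
 \norm{\vec Z}_{\mathsf F}\le2\sqrt\kappa\,(\norm{\vec V}_{\mathsf F}+\norm{\vec G}_{\mathsf F}).
\]
Since $8\eps\kappa^{3/2}\le1/2$, these imply $\norm{\vec Z}\lesssim1$ and $\norm{\vec G}\lesssim\eps$.
The vector of step lengths is $\bm\theta=\gamma\vec D^{-1}\vec L^{-1}\vec e_1$, so $\norm{\bm\theta}\lesssim1$ and $\vec Z\bm\theta=\gamma(\vec V+\vec G)\vec y$.
The $k$ updates of $\vec x$ commit a total error of at most $k\eps(1+\eps)^k\sum_j\abs{\theta_j}\norm{\vec s_j}\lesssim\eps$.
Thus $\norm{\vec x-\vec V\vec y}\lesssim\eps$.

\emph{Step 3: the energy.}
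By (C1),
\[
 \norm{\A^{-1}\vec v_1-\vec V\vec y}_{\A}^2
 =\vec v_1^\T\A^{-1}\vec v_1-\vec v_1^\T\vec V\vec y+\beta_ky_k\vec v_{k+1}^\T\vec V\vec y+\vec y^\T\vec V^\T\vec F\vec y .
\]
Here $\vec v_1^\T\vec V\vec y=\norm{\vec v_1}^2y_1+\vec e_1^\T\vec R\vec y$.
Since $\vec T\vec y=\vec e_1$ and $\vec R\vec e_1=\vec0$, we also have $\vec y^\T\vec M\vec y=\vec e_1^\T\vec R\vec y-\beta_ky_k\vec v_{k+1}^\T\vec V\vec y$.
The right side therefore equals
\[
 \vec v_1^\T\A^{-1}\vec v_1-\norm{\vec v_1}^2y_1-\vec y^\T\vec M\vec y+\vec y^\T\vec V^\T\vec F\vec y .
\]
With (C1), (C2), and the first two steps, this gives $\norm{\xs-\vec x}_{\A}^2\le\Gamma+\xi^2$ for large $C_0$, which proves \eqref{eq:lanczos}.
If the run stops at a step $j<k$, apply the same argument with $j$ in place of $k$.
Then $\beta_j=0$, so $\Gamma=0$ and \eqref{eq:lanczos} still holds.

Finally, $\spec(\tA)\subset\Sigma_{\xi^2}$ by Weyl's inequality, and $\norm{\tA^{-1}\hb}_{\tA}\le2\norm{\xs}_{\A}$.
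Writing $q(t)=1-tp(t)$ gives \eqref{eq:lanczos-minimax}.
\end{proof}

\subsection{Optimality on individual systems}

Lemma~\ref{lem:transfer} applies to every matrix near $\hA$.
In particular, it applies to the backward model of a separate Lanczos run.
It matters here that Chen's model starts from $\vec b$ itself, placed in the first copy of $\R^n$.

\begin{theorem}[Optimality for degenerate spectra]
\label{thm:instance}
There is an absolute constant $C$ with the following property.
Let every eigenvalue of $\A$ have multiplicity greater than $m$, and let $\vec b\ne\vec0$, $k\ge1$, and $0<\eps<1$.
Let $\vec x$ be the output of any $m$-register method after at most $k$ products with normwise orthogonal errors of accuracy $\eps$.
Let $\vec x'$ be the output of $k+1$ steps of Algorithm~\ref{alg:lanczos}, under any errors admissible at accuracy $\eps^2(2kn\kappa)^{-C}$.
Then
\[
 \err(\vec x')\le(1+\eps)\err(\vec x)+\eps .
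\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:lanczos} to the Lanczos run with $\xi=\eps/(3kn)$, and let $\tA$ be the resulting matrix.
From $\norm{\Del}\le\xi^2\lambda_{\min}(\A)$ we obtain $\tA\preceq(1+\xi^2)\hA$ and
\[
 \norm{\tA^{-1}\hb-\hA^{-1}\hb}_{\tA}
 =\norm{\tA^{-1/2}\Del\hA^{-1}\hb}
 \le2\xi^2\norm{\xs}_{\A}.
\]
Also, Lemma~\ref{lem:transfer}(a) applies to the other run with this $\tA$ and $\tau=\xi/k$.
The polynomial of that run has degree at most $k$, so we may use it in \eqref{eq:lanczos}.
This gives
\[
 \err(\vec x')\le(1+\xi^2)^{1/2}(1+\xi^2/k^2)^{k/2}\err(\vec x)+2\xi^2+\xi .
\]
The factor multiplying $\err(\vec x)$ is at most $e^{\xi^2}\le1+\eps$, and $2\xi^2+\xi\le\eps$.
\end{proof}

\begin{remark}
Any pair $(\A,\vec b)$ has the same spectrum and spectral weights as the pair $(\hA,\hb)$ with $r=m+1$, to which the theorem applies.
So the theorem limits every error bound for an $m$-register method that depends only on these spectral data.
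The required dimension does not grow with $k$.
\end{remark}

\section{Polynomials on tiny intervals}
\label{sec:poly}

This section contains one lower bound on the degree and two upper bounds.
None of them involves rounding errors.

\subsection{A lower bound}

We average $\log\abs q$ against a weight that favors small eigenvalues, and we bound the contribution of each root separately.
This strategy is due to Musco, Musco, and Sidford \cite{MMS18}.
The weight below is adapted to the density of the eigenvalues, and it gives a degree whose exponent ranges over all of $(0,1/2)$.

\begin{lemma}[Geometric spectra]
\label{lem:geometric}
Let $0<\rho\le1/20$ and $\rho\le h\le\log(1/\rho)$, and let $\nu\ge1$ be an integer.
Put
\[
 t_j=e^{-jh},\qquad L=\nu h,\qquad a=\bigl(4+9h\log(1/\rho)\bigr)^{-1/2}.
\]
Let $q$ have degree $k\le1/\rho$, with $q(0)=1$ and $\abs q\le\delta\le1$ on $[(1-\rho)t_j,t_j]$ for $0\le j<\nu$.
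If $q$ has $Z$ roots of modulus at most $e^{-L}/4$, then
\[
 3k\ge Ze^{aL}+2a\sinh(aL)\log(1/\delta).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: avoiding the roots.}
Let $\eta=\rho^2/5$.
For a root $\zeta$ of $q$, the set of $s\in[0,\rho]$ for which $s+\log\abs\zeta$ is within $2\eta$ of $h\mathbb Z$ has measure at most $4\eta$, because $\rho\le h$.
Since $4\eta k<\rho$, some $s$ lies in none of these sets.
Put $\sigma=e^{-s}\in[1-\rho,1]$, and associate with each root the number $z=\abs\zeta/\sigma$.
Then
\[
 \abs{1-\sigma t_j/\zeta}\ge\abs{1-t_j/z}\ge1-e^{-2\eta}\ge\eta .
\]
Let $d\omega=(t^{-a}+t^a)\,dt/t$ on $(0,1]$ and $w_j=\omega((t_{j+1},t_j])$.
Define
\[
 \varphi_z(t):=\log\max\{\abs{1-t/z},\eta\},
 \qquad
 U(z):=\sum_{j=0}^{\nu-1}w_j\varphi_z(t_j).
\]
The weights $w_0,\ldots,w_{\nu-1}$ sum to $2\sinh(aL)/a$, so
\begin{equation}
 \sum_{\text{roots}}U(z)\le\sum_{j<\nu}w_j\log\abs{q(\sigma t_j)}\le-\frac2a\sinh(aL)\log(1/\delta).
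 \label{eq:sumU}
\end{equation}

\emph{Step 2: small roots.}
If $z\le t_\nu/2$, then $\varphi_z(t_j)\ge\log(2t_j/t_\nu-1)\ge\log(t_j/t_\nu)$ for $j<\nu$.
Hence
\begin{equation}
 U(z)\ge\int_{t_\nu}^1\log(t/t_\nu)\,d\omega=\frac{2(\cosh aL-1)}{a^2}.
 \label{eq:small}
\end{equation}

\emph{Step 3: from the sum to an integral.}
We claim that $U(z)\ge-3/a^2$ for every $z>0$.
For $z>1$ we have $U(z)\ge U(1)$, so by Step~2 we may assume that $t_\nu/2<z\le1$.
Then $\varphi_z(t_j)\le0$ for $j\ge\nu$, and so $U(z)\ge\sum_{j\ge0}w_j\varphi_z(t_j)$.

The function $\varphi_z$ has derivative $-1/(z-u)$ at $u<(1-\eta)z$ and is nondecreasing afterwards.
For $t\in(t_{j+1},t_j]$, therefore,
\[
 \varphi_z(t)-\varphi_z(t_j)\le\int_t^{te^h}\frac{\mathbf 1_{\{u<(1-\eta)z\}}}{z-u}\,du .
\]
The hypotheses give $ah\le1/3$, so $\omega([ue^{-h},u])\le2he^{ah}u^{-a}\le3hu^{-a}$.
Integrate in $t$, exchange the order of integration, and use $a\le1/2$:
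\begin{equation}
\begin{aligned}
 \int\varphi_z\,d\omega-U(z)
 &\le3hz^{-a}\int_0^{1-\eta}\frac{u^{-1/2}\,du}{1-u}\\
 &\le3hz^{-a}\log(4/\eta)
 \le9h\log(1/\rho)\,z^{-a}.
\end{aligned}
\label{eq:quadrature}
\end{equation}

\emph{Step 4: the integral.}
Expanding the logarithm on $(0,1)$ and on $(1,\infty)$ gives
\[
 \int_0^\infty\log\abs{1-t}\,t^{-a-1}\,dt
 =\frac1{a^2}-\sum_{l\ge1}\frac2{l^2-a^2}\ge\frac1{a^2}-4,
\]
because $\sum_{l\ge1}(l^2-1/4)^{-1}=2$.
The measure $\omega$ is obtained from $t^{-a-1}dt$ by replacing its part on $(1,\infty)$ with $t^{a-1}dt$ on $(0,1)$.
Both parts have mass $1/a$, so their contributions involving $\log z$ cancel, and
\[
 \int\varphi_z\,d\omega
 \ge\Bigl(\frac1{a^2}-4\Bigr)z^{-a}
 +\int_0^1\log\abs{z-t}\,t^{a-1}dt-\int_1^\infty\log(t-z)\,t^{-a-1}dt .
\]
The last integral is at most $1/a^2$.
On $(0,1)$, the decreasing rearrangement of $-\log\abs{z-t}$ is at most $-\log(t/2)$.
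Since $t^{a-1}$ is decreasing, the middle term is at least $-1/a^2-(\log2)/a\ge-2/a^2$.
Finally, $1/a^2-4=9h\log(1/\rho)$, so \eqref{eq:quadrature} proves the claim.

\emph{Step 5: summation.}
The $Z$ roots in the statement have $z\le t_\nu/2$.
Use \eqref{eq:small} for them and the claim for the others.
Then \eqref{eq:sumU} yields
\[
 2Z(\cosh aL-1)-3(k-Z)\le-2a\sinh(aL)\log(1/\delta),
\]
which implies the result.
\end{proof}

\subsection{Two upper bounds}

When there are few eigenvalues, it suffices to place repeated roots at the eigenvalues themselves.
For isolated eigenvalues this device is classical \cite{Gre89,Not93}.

\begin{lemma}[Few eigenvalues]
\label{lem:few}
Let $0<\rho<1/\kappa$, $P=\log(1/\rho)$, and $\rho\le\delta<1$.
Then $\MM_k(\Sigma_\rho)\le\delta$ for some
\[
 k\le2n\exp\bigl(2\sqrt{n\log\kappa/P}\bigr).
\]
If $P\ge\log(1/\delta)+n\log\kappa$, one can take $k=n$.
\end{lemma}

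\begin{proof}
List the eigenvalues as $\lambda_1\le\cdots\le\lambda_n$, and put
\[
 q(t)=\prod_{j=1}^n(1-t/\lambda_j)^{k_j},
 \qquad
 k_j=\Bigl\lceil\frac1P\Bigl(\log\frac1\delta+\sum_{i<j}k_i\log\frac{\lambda_j}{\lambda_i}\Bigr)\Bigr\rceil .
\]
On the interval around $\lambda_j$, the factor $\abs{1-t/\lambda_i}$ is at most $1$ for $i>j$ and at most $\rho$ for $i=j$.
For $i<j$ it is at most $\lambda_j/\lambda_i$, since $\rho\kappa\le1$.
Thus $\abs q\le\delta$ on $\Sigma_\rho$.
Under the last hypothesis of the lemma, every $k_j$ equals $1$.

In general $k_j\le2+P^{-1}\sum_{i<j}k_i\log(\lambda_j/\lambda_i)$.
Unroll this inequality into a sum over chains $i_0<\cdots<i_l$.
The $l$ logarithms along a chain sum to at most $\log\kappa$, so their product is at most $(\log\kappa)^l/l!$.
There are at most $n^{l+1}/l!$ chains.
Hence
\[
 \sum_jk_j\le2n\sum_{l\ge0}\frac{(n\log\kappa/P)^l}{(l!)^2}\le2n\exp\bigl(2\sqrt{n\log\kappa/P}\bigr).\qedhere
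\]
\end{proof}

When there are many eigenvalues, we instead estimate how much can be gained over the Chebyshev polynomial.
The proof uses Harnack's inequality, Jensen's formula, and the Riesz decomposition in a disc; see \cite{Ran95}.

\begin{lemma}[Many eigenvalues]
\label{lem:many}
Let $\kappa\ge\max\{4,n^4\}$, and let $P=\log(1/\rho)$ satisfy $4\log\kappa\le P\le n/\log\kappa$.
Then $\MM_k(\Sigma_\rho)\le1/16$ for all
\[
 k\ge C\sqrt\kappa\,\exp\bigl(-cP\log^2\kappa/n\bigr).
\]
\end{lemma}

\begin{proof}
Scale so that $\Sigma_\rho\subset[1/(2\kappa),1]$, and put $\vartheta=P\log\kappa/n\le1$.
For bounded $\kappa$ the Chebyshev polynomial of this interval proves the claim, so we assume that $\kappa$ is large.
By taking $c\le1/16$ and $C\ge1$ in the statement, we may also assume that $k\ge\kappa^{7/16}$.

\emph{Step 1: a potential.}
Let $q$ attain $\delta:=\MM_k(\Sigma_\rho)>0$.
By the alternation theorem, $q$ takes the values $\pm\delta$ alternately at $k+1$ points of $\Sigma_\rho$.
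It therefore takes each value in $(-\delta,\delta)$ exactly once between consecutive alternation points, and nowhere else.
Define
\[
 v(t):=\frac1\pi\int_0^\pi\log\abs{2q(t)/\delta-2\cos\phi}\,d\phi,\qquad t\in\mathbb C .
\]
This is the Green's function of $[-1,1]$ evaluated at $q(t)/\delta$.
Hence $v$ is continuous and nonnegative, vanishes on $\Sigma_\rho$, and has $v(0)\le\log(2/\delta)$.
Up to a constant, $v(t)=\int\log\abs{t-u}\,d\mu(u)$, where $\mu$ has mass one between consecutive alternation points and no other mass.
In particular, an interval that misses $\Sigma_\rho$ has mass at most one.

Put $V(z)=v(z^2)$.
Its Riesz measure $\mu^*$ consists of the two images of $\mu$ under $u\mapsto\pm\sqrt u$.
Thus $V$ is harmonic off the real line, and $V(x+iw)$ increases with $\abs w$.
Let
\[
 I(y):=\int_y^\infty V(s)s^{-2}\,ds .
\]
For $s\ge1$ we have $V(s)\ge v(s^2)-v(1)\ge2k\log s$, so $I(1)\ge2k$.
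Since $V$ dominates the Poisson integral of its values on the real line,
\begin{equation}
 V(x+iw)\ge\frac{wI(y)}{2\pi}
 \qquad\text{for }0\le x\le y,\quad 0<w\le y .
 \label{eq:poisson}
\end{equation}

\emph{Step 2: discs that meet few intervals.}
The set $\sqrt{\Sigma_\rho}$ is a union of at most $n$ intervals of length at most $2\rho$, which we call short intervals.
There are at least $(\log\kappa)/6$ powers of two $y\in[\kappa^{-1/8},1]$.
Each short interval meets $[y/4,2y]$ for at most five of them.
So for at least $(\log\kappa)/12$ of these $y$, at most $60n/\log\kappa$ short intervals meet $[y/4,2y]$.
Fix such a $y$.

Let $B\ge2$ be an absolute constant to be chosen; the threshold for $\kappa$ may depend on it.
Cut $[y/2,y]$ into $\lceil B/\vartheta\rceil$ segments of equal length $w$.
Then $w\ge y\vartheta/(4B)\ge2\sqrt\rho$.
About the midpoint of each segment, draw the open disc of radius $w$.
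A short interval meets at most three discs, so at least half of the discs meet at most $360P/B$ short intervals.
Let $D$ be such a disc, with center $x$, and let $H=V(x+iw)$.
By \eqref{eq:poisson},
\[
 H\ge\frac{wk}\pi\ge P\cdot\frac{yk\log\kappa}{4\pi Bn}\ge P\ge B,
\]
where we used $yk/n\ge\kappa^{1/16}$ and the fact that $\kappa$ is large.

\emph{Step 3: the mass in a disc.}
Monotonicity in the imaginary part and Harnack's inequality in the upper half-plane give $V\le CH$ within distance $2w$ of $x$.
Consider a short interval that meets $D$.
Apply Jensen's formula on the circle of radius $w$ about a point of the intersection, at which $V=0$.
It bounds the mass of the interval by $CH/\log(w/(2\rho))\le2CH/P$.
Each remaining component of $D\cap\R$ has mass at most one.
Since $H\ge P\ge B$, we obtain
\[
 \mu^*(D)\le\frac{360P}B\Bigl(\frac{2CH}P+1\Bigr)+1\le\frac{C_1H}B,
\]
with $C_1$ independent of $B$.

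\emph{Step 4: growth across one scale.}
On $D$, write $V=u-G$, where $u\ge V$ is harmonic and $G$ is the Green potential of $\mu^*|_D$.
Harnack's inequality gives first $u(x+iw/2)\ge V(x+iw/2)\ge H/2$, and then $u\ge H/18$ on the segment.
The Green's function of $D$ is at most $\log(2w/\abs{s-s'})$, whose mean over $s$ in the segment is less than $3$.
With $B=\max\{2,108C_1\}$, the mean of $V$ on the segment is therefore at least $H/36$.

These segments have total length at least $y/4$.
Applying \eqref{eq:poisson} to each,
\[
 I(y/2)-I(y)\ge\frac1{y^2}\cdot\frac y4\cdot\frac{wI(y)}{72\pi}\ge c\vartheta I(y).
\]

\emph{Step 5: conclusion.}
The function $I$ is nonincreasing.
Multiplying the gains over the scales selected in Step~2 gives $I(\kappa^{-1/2})\ge2ke^{c\vartheta\log\kappa}$.
By \eqref{eq:poisson} with $x=0$ and $w=y=\kappa^{-1/2}$,
\[
 v(-1/\kappa)\ge\frac{k}{\pi\sqrt\kappa}\,e^{c\vartheta\log\kappa}.
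\]
Harnack's inequality in the half-plane $\operatorname{Re}t<1/(2\kappa)$ gives $v(-1/\kappa)\le3v(0)\le3\log(2/\delta)$.
Thus $\delta\le1/16$ if the constant $C$ in the statement is at least $3\pi\log32$.
\end{proof}

\section{The tradeoff between products and storage}
\label{sec:tradeoff}

Throughout this section, $S$ and $\Lambda$ are given by \eqref{eq:S}.

\subsection{Lower bounds for every method}

The hard matrix has two parts.
Simple eigenvalues at the bottom of the spectrum force about $n/4$ small roots.
Degenerate eigenvalues on a geometric grid then make each of those roots expensive.

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $n\ge8$, $m\ge2$, and $n^4\le\kappa\le1/\eps$.
There are a positive diagonal matrix $\A$ of order $n$ and condition number at most $\kappa$, and a vector $\vec b$, with the following property.
Under relative orthogonal errors, every $m$-register method that outputs $\vec x$ with $\err(\vec x)\le1/4$ makes at least
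\[
 \frac n{24}\,e^{\Lambda/30}-1
\]
products.
The same holds for every right-hand side whose spectral components have the same lengths as those of $\vec b$.
\end{theorem}

\begin{proof}
Put
\[
 M=\lfloor n/4\rfloor-1,\qquad
 \nu=\Bigl\lfloor\frac{3n}{4(m+1)}\Bigr\rfloor,\qquad
 L=\frac{\log\kappa}6,\qquad
 \rho=\eps^3,\qquad
 K=\frac n{24}e^{\Lambda/30}.
\]
Let $y_0,\ldots,y_M$ be the extreme points of the Chebyshev polynomial of degree $M$ on $[1/\kappa,4M^2/\kappa]$.
Lagrange interpolation at these points shows that every polynomial $g$ of degree at most $M$ satisfies
\begin{equation}
 \abs{g(0)}\le\cosh\Bigl(M\log\frac{2M+1}{2M-1}\Bigr)\max_i\abs{g(y_i)}\le\frac53\max_i\abs{g(y_i)}.
 \label{eq:cheb}
\end{equation}
Give $\A$ the eigenvalues $y_i$ once each and the eigenvalues $e^{-jL/\nu}$, $0\le j<\nu$, with multiplicity $m+1$ each.
Fill any remaining positions with ones.

Let $E$ be the set \eqref{eq:E}.
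We show that a polynomial $q$ with $q(0)=1$ and $\abs q\le1/2$ on $E$ has degree at least $K$.

If $\nu=0$, then $m>n/2$ and so $\Lambda\le\sqrt2$.
By \eqref{eq:cheb}, $\deg q\ge M+1\ge n/8\ge K$.

Now let $\nu\ge1$, so that $\nu\ge n/(4m)$.
The step $h=L/\nu$ satisfies $\rho\le1/n\le h\le\log(1/\rho)$.
The number $a$ in Lemma~\ref{lem:geometric} has $a^{-2}\le4+18S\log\kappa/n$, and therefore $aL\ge\Lambda/(6\sqrt{22})\ge\Lambda/30$.
It suffices to rule out $\deg q<(M+1)e^{aL}/3$.
This inequality would give $\deg q\le ne^{L/2}/12\le1/\rho$.

Factor $q=q_1q_2$ with $q_1(0)=q_2(0)=1$, where $q_1$ contains the $Z$ roots of modulus at most $e^{-L}/4$.
For each $i$, the sum of $y_i/\abs\zeta$ over the roots $\zeta$ of $q_2$ is at most
\[
 \frac{ne^{L/2}}{12}\cdot\frac{n^2}{4\kappa}\cdot4e^L=\frac{n^3}{12\kappa^{3/4}}\le\frac1{12}.
\]
Hence $\abs{q_2(y_i)}\ge11/12$ and $\abs{q_1(y_i)}\le6/11<3/5$.
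By \eqref{eq:cheb}, $Z\ge M+1$.
Lemma~\ref{lem:geometric} now gives $\deg q\ge(M+1)e^{aL}/3$, a contradiction.

Let $k=\lceil K\rceil-1$.
We may assume that $k\ge1$, and we have $k\le1/\eps$ and $\MM_k(E)>1/2$.
With $\vec b$ from Corollary~\ref{cor:minimax}, every run with fewer than $k$ products has $\err(\vec x)>1/4$.
\end{proof}

When the storage is small, the geometric grid alone forces nearly the full Chebyshev count.

\begin{theorem}[Lower bound for small storage]
\label{thm:sqrt}
Let $m\ge2$, $20\le\kappa\le1/\eps$, $\eps\le\delta\le1/4$, and $n\ge S\log\kappa$.
There are a positive diagonal matrix $\A$ of order $n$ and condition number at most $\kappa$, and a vector $\vec b$, with the following property.
Under relative orthogonal errors, every $m$-register method that outputs $\vec x$ with $\err(\vec x)\le\delta$ makes at least
\[
 c\sqrt\kappa\,\exp\bigl(-6S\log^2\kappa/n\bigr)\log(1/\delta)-1
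\]
products.
\end{theorem}

\begin{proof}
Put $L=\log\kappa$ and $\rho=\eps^3$.
We may assume that $n\le2SL^2$.
Otherwise, use the matrix of order $\lceil SL^2\rceil$, pad it with ones, and reduce $c$ by a factor $e^6$.

Let $\nu=\lfloor n/(m+1)\rfloor\ge n/(3m)$ and $h=L/\nu$.
Give $\A$ the eigenvalues $e^{-jh}$, $0\le j<\nu$, with multiplicity $m+1$ each, and pad with ones.
We have $\rho\le\eps/2\le1/(2L\log(1/\eps))\le h\le\log(1/\rho)$, so Lemma~\ref{lem:geometric} applies, with $a^{-2}\le4+81SL/n$.
Since $(4+u)^{-1/2}\ge1/2-u/16$ for $u\ge0$,
\[
 a\ge1/10,\qquad aL\ge L/2-6SL^2/n .
\]
Also $\sinh(aL)\ge ce^{aL}$ and $\log(1/(2\delta))\ge\frac12\log(1/\delta)$.
Let $K=c\sqrt\kappa\,e^{-6SL^2/n}\log(1/\delta)$ with $c$ small enough, so that in particular $K\le1/\eps$.
The lemma gives $\MM_k(E)>2\delta$ for $k=\lceil K\rceil-1$, and Corollary~\ref{cor:minimax} finishes the proof.
\end{proof}

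Thus a dimension of order $m\log(1/\eps)\log^2\kappa$ already forces order $\sqrt\kappa\log(1/\delta)$ products.
In exact arithmetic the dimension must be at least the number of products.

\subsection{Upper bounds and worst-case optimality}

\begin{theorem}[Upper bounds for Lanczos]
\label{thm:upper}
There are absolute constants $C_2,c_2>0$ such that the following holds for $\kappa\ge4$, $\eps\le\kappa^{-C_2}$, and $S=6\log(1/\eps)$.
With a step count that depends only on $n$, $\kappa$, and $\eps$, Algorithm~\ref{alg:lanczos} is guaranteed to reach $\err\le1/4$.
This count is at most each of the following:
\begin{enumerate}[label=(\alph*)]
\item $4\sqrt\kappa$;
\item $2n\exp\bigl(7\sqrt{n\log\kappa/S}\bigr)$;
\item $C\sqrt\kappa\exp(-c_2S\log^2\kappa/n)$, if $\kappa\ge n^4$ and $S\le n/\log\kappa$;
\item $n$, if $S\ge36n\log\kappa$.
\end{enumerate}
In particular, it is at most $2ne^{7\Lambda}$.
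\end{theorem}

\begin{proof}
Take $\xi=\eps^{1/4}\le1/8$ and $\rho=\xi^2$, so that $P=\log(1/\rho)=S/12$.
For large $C_2$, Proposition~\ref{prop:lanczos} applies to every $k\le4\sqrt\kappa$.
By \eqref{eq:lanczos-minimax}, it is enough that $\MM_k(\Sigma_\rho)\le1/16$.

The set $\Sigma_\rho$ lies in an interval whose endpoints have ratio at most $2\kappa$.
The Chebyshev bound $\MM_k\le2\exp(-2k/\sqrt{2\kappa})$ gives the degree in (a).
Lemma~\ref{lem:few} gives (b) and (d), since $2\sqrt{12}<7$ and $\log16\le2\log\kappa$.
Lemma~\ref{lem:many} gives (c).
Run the algorithm for the smallest applicable count.
\end{proof}

We can now compare Lanczos with all other methods.
At accuracy $\eps^{Cm}$, its storage is $6C$ times that of an $m$-register method at accuracy $\eps$.

\begin{theorem}[Worst-case optimality]
\label{thm:optimal}
There is an absolute constant $C$ with the following property.
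Let $n\ge8$, $m\ge2$, and $n^4\le\kappa\le1/\eps$, and consider systems of order $n$ and condition number at most $\kappa$.
Suppose that some $m$-register method at accuracy $\eps$ is guaranteed to reach $\err\le1/4$ within $K$ products.
Then Algorithm~\ref{alg:lanczos} at accuracy $\eps^{Cm}$ is guaranteed to do so within $C(K+1)$ products.
\end{theorem}

\begin{proof}
Let $S=m\log(1/\eps)$ and $B=\max\{1,C_2,1/c_2\}$.
A guarantee at one accuracy remains valid at any finer accuracy, so we may use different accuracies in the following two cases.

Suppose that $6BS\le n/\log\kappa$.
Theorem~\ref{thm:sqrt} gives $K+1\ge c\sqrt\kappa\exp(-6S\log^2\kappa/n)$.
At accuracy $\eps^{Bm}$, Lanczos has storage $6BS$.
By Theorem~\ref{thm:upper}(c), it needs at most $C\sqrt\kappa\exp(-6S\log^2\kappa/n)$ products.

Otherwise $\Lambda\ge\sqrt{n\log\kappa/(6BS)}$.
Run Lanczos at accuracy $\eps^{210^2Bm}$.
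By Theorem~\ref{thm:upper}(b) it needs at most $2ne^{\Lambda/30}$ products, and by Theorem~\ref{thm:lower} this is at most $48(K+1)$.
\end{proof}

\begin{corollary}[The cost of finite termination]
\label{cor:termination}
Let $n^4\le\kappa\le1/\eps$, and consider methods guaranteed to reach $\err\le1/4$.
\begin{enumerate}[label=(\alph*)]
\item For each fixed $\alpha\ge1$ and all large $n$, a method that uses at most $\alpha n$ products has $S=\Omega(n\log\kappa)$, with a constant depending on $\alpha$.
Lanczos with $S=O(n\log\kappa)$ uses at most $n$ products.
\item Fix $0<\gamma\le1$.
If $\log\kappa=n^{\gamma/2}$, $\log(1/\eps)=O(\log\kappa)$, and $m=O(n^{1-\gamma})$, then every method needs $\exp(\Omega(n^{\gamma/2}))$ products.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), Theorem~\ref{thm:lower} bounds $\Lambda$ in terms of $\alpha$.
Since $\log\kappa\ge4\log n$, it must be $n\log\kappa/S$ that is bounded.
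The second assertion is Theorem~\ref{thm:upper}(d).
In (b), $\Lambda=\Omega(n^{\gamma/2})$.
\end{proof}

\subsection{The componentwise model}

A product with a diagonal matrix is more accurate in floating point than Assumption~\ref{ass:kernels} requires.
In the standard model \cite{Hig02} with unit roundoff $\eps$,
\begin{equation}
 \fl(\A\vec v)_i=a_{ii}v_i(1+\delta_i),\qquad\abs{\delta_i}\le\eps .
 \label{eq:standard}
\end{equation}
For methods driven by inner products, this extra accuracy does not help.

\begin{proposition}
\label{prop:standard}
In Theorem~\ref{thm:lower}, give the spectral components of $\vec b$ independent uniformly random directions.
Suppose that the method examines its registers, including $\vec b$, only through their inner products with one another.
Then, with probability at least $1-\kappa^{-1/3}$, each of its first $\lfloor ne^{\Lambda/30}/24\rfloor$ products satisfies \eqref{eq:standard}.
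Consequently, the worst-case lower bound of Theorem~\ref{thm:lower} holds for such methods even if the only errors allowed are those in \eqref{eq:standard}.
\end{proposition}

\begin{proof}
Apply an orthogonal matrix that commutes with $\A$ to all vectors of a run.
This preserves the law of $\vec b$, the inner products seen by the method, and the rule for drawing the errors.
So it preserves the law of the run.

Let $\vec v$ be the vector multiplied in a given product, and let $\lambda$ be degenerate, of multiplicity $d\ge3$.
Conditionally on being nonzero, $\Proj_\lambda\vec v$ has a uniformly distributed direction.
A coordinate of a uniform unit vector in $\R^d$ has density at most $\sqrt{d/(2\pi)}$.
Hence, for each coordinate $i$ of this eigenspace,
\[
 \Pr\bigl(\abs{v_i}<\eps\norm{\Proj_\lambda\vec v}\bigr)\le\eps\sqrt n .
\]
Outside this event, the error in coordinate $i$ is at most $\eps^2\lambda\norm{\Proj_\lambda\vec v}\le\eps\lambda\abs{v_i}$.
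The coordinates of the other eigenspaces have no error.
By a union bound over $n$ coordinates and at most $n\kappa^{1/30}$ products, the failure probability is at most $\eps n^{5/2}\kappa^{1/30}\le\kappa^{-1/3}$.
\end{proof}

\section{Scope of the results}
\label{sec:scope}

The lower bounds limit what can be guaranteed from bounds on the errors of individual operations.
They do not cover methods that rely on finer properties of floating point arithmetic, such as error-free transformations or the bitwise repetition of an earlier computation.
The errors we construct have mean zero, but they depend on the stored vectors; we have not treated independent isotropic noise.
Definition~\ref{def:method} has one working accuracy, and it admits neither auxiliary random vectors nor a preconditioner separate from $\A$.

Two questions remain open here.
First, our hard matrices have repeated eigenvalues.
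Theorem~\ref{thm:instance} needs some hypothesis of this kind, because a method with enough registers can store a complete basis.
We do not know whether a comparison up to constant factors holds for each individual matrix with simple, well separated eigenvalues.
Second, Theorem~\ref{thm:optimal} matches the lower bounds by spending the storage on precision.
We have not shown that the same counts can be reached by spending it on additional vectors at a fixed precision.

\section*{AI usage}

This paper was written by an AI system.
The proofs have not been machine-checked, and no numerical experiments were performed.

\end{document}
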